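\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\lip}{\mathfrak{L}^*_\phi}
\newcommand{\liphat}{\hat{\mathfrak{L}}_\phi}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathbb X}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Sampling Bound for Lipschitz Learning
in Safe Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chakrabarty, Jha, Buzzard, Wang, and Vamvoudakis on estimating a Lipschitz constant from slopes between random samples. The function is twice continuously differentiable on $\mathbb R^d$. The samples are independent, with density bounded away from zero on a convex body where the function has its global Lipschitz constant; the original proof uses such a domain condition implicitly. The mean value theorem, applied in one thin box, shows that the largest slope among $n$ samples has error $O(\delta)$ except with probability $2\exp(-n\delta^{(3d-1)/2})$. This implies the original bound, which has exponent $2d-1$. We also prove the accompanying controller design theorem, with one misprint corrected, by evaluating two quadratic forms.
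\end{abstract}

\begin{IEEEkeywords}
Lipschitz constant estimation; sample complexity; mean value theorem; linear matrix inequalities; approximate dynamic programming.
\end{IEEEkeywords}

\section{Introduction}
A controller that learns on a physical plant has to keep the plant stable from the first time step. Approximate dynamic programming (ADP) therefore needs a safe policy to start from, even when part of the dynamics is unknown. Chakrabarty \emph{et al.}~\cite{source} obtain one by estimating the Lipschitz constant of the unknown part from recorded data and inserting the estimate in a linear matrix inequality (LMI). Their main probabilistic result, \cite[Theorem~1]{source}, says how many random samples suffice for some pair of them to have a slope close to the Lipschitz constant. That theorem is the principal subject of this paper.

Estimating a Lipschitz constant by observed slopes goes back at least to Strongin~\cite{strongin}. Wood and Zhang~\cite{wood} fit an extreme value distribution to the largest slopes, and Malherbe and Vayatis~\cite{malherbe} use a rounded maximum slope in global optimization. Huang, Roberts, and Calliess~\cite{huang} obtain optimal sample complexity rates with a different estimator, based on least squares. The only proof of the bound in~\cite{source} that we know is the original one. It locates a point of maximal gradient by a subsequence argument, places two opposite cones there, and compares Taylor remainders with the distance between a sample in one cone and a sample in the other.

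We keep from~\cite{source} the plan of catching a sample in each of two regions near a point of maximal gradient. Our observation is that the regions need not touch that point or lie on opposite sides of it. By the mean value theorem, any nearby chord with nearly the right direction has nearly the right slope, so the two ends of a thin box will do. To find room for the box we shrink the domain toward the maximizer, a standard device in the analysis of random search~\cite{zabinsky,malherbe}.

\subsubsection*{Contributions}
First, we prove \cite[Theorem~1]{source} from the mean value theorem and a union bound, with no auxiliary lemma. We state a domain condition (Assumption~\ref{as:samples}) that covers what the original proof takes for granted, and show that the theorem fails if no such condition is imposed. The proof allows the maximizer to lie on the boundary and lowers the exponent of the accuracy parameter from $2d-1$ to $(3d-1)/2$. Second, we give a direct proof of the design result \cite[Theorem~6]{source}, in which one misprinted block of the LMI has to be corrected. All numbering and comparisons refer to the July 2019 arXiv version of~\cite{source}.

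\paragraph*{Structure}
Section~\ref{sec:problem} sets out the assumptions and relates them to those of~\cite{source}. The sampling bound is proved in Section~\ref{sec:learning} and the design theorem in Section~\ref{sec:control}. Section~\ref{sec:conc} concludes.

\paragraph*{Notation}
The norm $\|\cdot\|$ is Euclidean, $v_i$ is the $i$th coordinate of $v$, and $e_1$ is the first coordinate vector. A convex body is a compact convex set with nonempty interior. The diameter of a set $\D$ is $\diam\D$, and $r\D=\{rq:q\in\D\}$. The symbols $\succ$, $\succeq$, and $\preceq$ refer to the semidefinite order, and $\star$ marks a block determined by symmetry.

\section{Problem Formulation}\label{sec:problem}
\subsection{Problem statement}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+G\phi(C_qx_t),
\end{equation}
with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$, and an unknown nonlinearity $\phi:\mathbb R^d\to\mathbb R^{n_\phi}$. The dimension $d$ is called $n_q$ in~\cite{source}. The \emph{slope} between distinct points $a,b\in\mathbb R^d$ is
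\[
\ell(a,b)=\frac{\|\phi(a)-\phi(b)\|}{\|a-b\|}.
\]
The Lipschitz constant of $\phi$ on a set is the supremum of the slopes between points of that set.

\begin{assumption}\label{as:lip}
The Lipschitz constant $\lip$ of $\phi$ on $\mathbb R^d$ is finite.
\end{assumption}

The next two assumptions are used only for the sampling bound. The first is the same as in~\cite{source}, where vector-valued nonlinearities are treated one component at a time.

\begin{assumption}\label{as:smooth}
We have $n_\phi=1$ and $\phi\in\mathcal C^2$.
\end{assumption}

\begin{assumption}\label{as:samples}
The samples $q_1,q_2,\ldots$ are independent with a common density. This density is at least $\rho>0$ on some convex body $\D$ on which $\phi$ has Lipschitz constant $\lip$.
\end{assumption}

No slope exceeds $\lip$. The problem is to bound the probability that all slopes among $q_1,\ldots,q_n$ fall noticeably below it.

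\subsection{Relation to the original assumptions}
In \cite[Theorem~1]{source} the samples are uniform on a set $\X$, and $\phi$ is assumed to have Lipschitz constant $\lip$ on the convex hull $\mathcal Q$ of the data. The statement does not specify the shape of $\X$. Its proof uses two truncated cones with apex at a point $q^*$ where $\|\nabla\phi(q^*)\|=\lip$, and with axis along $\nabla\phi(q^*)$. It takes their probability to be proportional to their volume, and so presumes that they lie in $\X$.

In that setting, Assumption~\ref{as:samples} holds with $\rho=1/\mathrm{vol}(\X)$ in each of the following cases.
\begin{enumerate}
\item \emph{One of the closed cones lies in $\X$.} Let $\D$ be that cone. Slopes along its axis tend to $\lip$ at the apex.
\item \emph{$\X$ is convex.} Let $\D$ be the convex hull of $\mathcal Q$ and a closed ball in $\X$.
\item \emph{$\mathcal Q$ lies in $\X$ and has nonempty interior.} Let $\D=\mathcal Q$.
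\end{enumerate}
The first case includes every situation to which the original proof applies. In the other two, any one data set with the stated property supplies a set $\D$, which is then fixed. As in~\cite{source}, probabilities are not conditioned on that property.

The condition on $\mathcal Q$ is not sufficient by itself.

\begin{example}
Let $\phi=\arctan$ and $\X=[-2,-1]\cup[1,2]$. Then $\lip=1$, and this is also the Lipschitz constant on $\mathcal Q$ once both intervals contain a sample. However, slopes within one interval are at most $1/2$. Slopes across the gap are at most $\pi/4$, because $\arctan s\le\pi s/4$ for $s\ge1$. No sample size brings the largest slope close to $\lip$.
\end{example}

\section{Lipschitz Learning}\label{sec:learning}
\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:samples}, there are $C_0>0$ and $\delta_0\in(0,1]$ such that, for all $n\ge2$ and $0<\delta\le\delta_0$,
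\begin{equation}\label{eq:main}
\max_{1\le j<k\le n}\ell(q_j,q_k)\ge\lip-C_0\delta
\end{equation}
with probability at least $1-2\exp\big(-n\delta^{(3d-1)/2}\big)$.
\end{theorem}

The conclusion of \cite[Theorem~1]{source} is that some slope is at least $(1-\delta)\lip-C_0\delta$ with probability at least $1-3\exp(-n\kappa\delta^{2d-1})$, for a constant $\kappa$ depending on $d$. Since $(3d-1)/2\le2d-1$, Theorem~\ref{thm:main} gives this with $\kappa=1$.

\begin{proof}
For distinct $a,b\in\D$, the mean value theorem gives a point $\zeta$ on the segment between them with
\begin{equation}\label{eq:mvt}
\ell(a,b)=|\nabla\phi(\zeta)^\top v|,\qquad v=\frac{a-b}{\|a-b\|}.
\end{equation}
Hence the maximum $g$ of $\|\nabla\phi\|$ on $\D$ is at least $\lip$. Choose Cartesian coordinates in which this maximum is attained at $0\in\D$ and $\nabla\phi(0)=ge_1$. Since $\phi\in\mathcal C^2$, the gradient is $M$-Lipschitz on $\D$ for some $M>0$.

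Put $c=\rho^{-1/d}$, and fix $r\ge1$ so large that $r\D$ contains an axis-parallel cube of side $3c$. Let $\delta\le\delta_0:=1/r$. The set $\delta r\D$ lies in $\D$ by convexity, and it contains an axis-parallel box of dimensions
\[
3c\delta\times c\delta^{3/2}\times\cdots\times c\delta^{3/2}.
\]
Cut the box into left, middle, and right thirds according to the first coordinate. A given sample falls in a given third with probability at least $p=\delta^{(3d-1)/2}$. So the right third contains a sample $a$ and the left third a sample $b$, except with probability at most $2(1-p)^n\le2e^{-np}$.

For such a pair, $a_1-b_1\ge c\delta$, while $|a_i-b_i|\le c\delta^{3/2}$ for $i\ge2$. In~\eqref{eq:mvt} we thus have $v_1>0$ and $v_i^2\le\delta$ for $i\ge2$, so
\[
v_1\ge v_1^2\ge1-(d-1)\delta.
\]
The point $\zeta$ lies in the box, hence in $\delta r\D$, so $\|\zeta\|\le\delta r\diam\D$. Therefore
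\begin{align*}
\ell(a,b)&\ge gv_1-M\|\zeta\|\\
&\ge\lip-\big((d-1)\lip+Mr\diam\D\big)\,\delta,
\end{align*}
which is~\eqref{eq:main}.
\end{proof}

\subsection{Comparison with the original proof}
Three parts of the argument in~\cite{source} are no longer needed.

\begin{enumerate}
\item \emph{The preliminary lemma.} In \cite[Lemma~1]{source}, a convergent subsequence of nearly extremal pairs is extracted, and coincident and distinct limits are treated separately. We need only the classical inequality $g\ge\lip$, which is read off from~\eqref{eq:mvt}.
\item \emph{The remainder estimates.} Opposite cones meet at their apex, so the two samples can be arbitrarily close. Dividing Taylor remainders by their distance then requires an orthogonal decomposition of both samples and a lower bound on that distance. Identity~\eqref{eq:mvt} has no remainder, and the middle third keeps the samples apart.
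\item \emph{The cone volumes.} An integral over cross-sections is replaced by a product of side lengths.
\end{enumerate}

Because the box need not contain the maximizer, a maximizer on the boundary of $\D$, even at a corner, needs no separate treatment. The smaller exponent comes from allowing angles of order $\sqrt\delta$ instead of $\delta$; this gain could also be had by widening the cones of~\cite{source}.

\section{Safe Initialization in ADP}\label{sec:control}
\subsection{Stability and input constraints}
We now let $n_\phi$ be arbitrary and seek a stabilizing gain whose inputs satisfy $\xi_i^\top u_t\le1$ for given vectors $\xi_1,\ldots,\xi_{n_c}$. The following is \cite[Theorem~6]{source}, with the correction explained in Remark~\ref{rem:misprint}. Taking $n_c=0$ gives the unconstrained design.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{as:lip} hold, with $\phi(0)=0$. Let $\liphat\ge\lip$ and $\alpha\in(0,1)$. Suppose that $S=S^\top\succ0$, $Y$, and $\nu>0$ satisfy
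\begin{equation}\label{eq:lmi}
\begin{bmatrix}
-\alpha^2S&\star&\star&\star\\
0&-\nu I&\star&\star\\
AS+BY&\nu G&-S&\star\\
\liphat C_qS&0&0&-\nu I
\end{bmatrix}\preceq0
\end{equation}
and
\begin{equation}\label{eq:input}
\begin{bmatrix}1&\xi_i^\top Y\\ \star&S\end{bmatrix}\succeq0,
\qquad i=1,\ldots,n_c.
\end{equation}
Put $P=S^{-1}$, $K_0=YP$, and $V(x)=x^\top Px$. Then every trajectory of~\eqref{eq:sys} with $u_t=K_0x_t$ satisfies
\begin{equation}\label{eq:decay}
\|x_t\|\le\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}\;\alpha^t\|x_0\|.
\end{equation}
If $V(x_0)\le1$, then $V(x_t)\le1$ and $\xi_i^\top u_t\le1$ for all $t$ and $i$.
\end{theorem}

\begin{proof}
Given $x$, write $q=C_qx$, $w=\phi(q)$, and $x^+=(A+BK_0)x+Gw$. Evaluate the quadratic form of~\eqref{eq:lmi} at the column vector
\[
\big(Px,\ w/\nu,\ Px^+,\ \liphat q/\nu\big).
\]
The diagonal blocks contribute
\[
-\alpha^2V(x)-\|w\|^2/\nu-V(x^+)-\liphat^2\|q\|^2/\nu,
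\]
and the other blocks contribute $2V(x^+)+2\liphat^2\|q\|^2/\nu$. Hence
\[
V(x^+)-\alpha^2V(x)\le\big(\|w\|^2-\liphat^2\|q\|^2\big)/\nu\le0,
\]
because $\|w\|=\|\phi(q)-\phi(0)\|\le\liphat\|q\|$. Thus $V(x_t)\le\alpha^{2t}V(x_0)$, which gives~\eqref{eq:decay} and the invariance of $\{V\le1\}$.

Evaluating the quadratic form of~\eqref{eq:input} at $(1,-Px)$ gives $2\xi_i^\top K_0x\le1+V(x)$. So the input constraints hold on $\{V\le1\}$.
\end{proof}

This is the standard Schur complement and S-procedure reasoning~\cite{boyd}, carried out on a single vector. It replaces the route through Theorems~2--4 and Lemmas~2--4 of~\cite{source}.

\subsection{Remarks on the design conditions}
\begin{remark}\label{rem:misprint}
The $(3,2)$ block of~\eqref{eq:lmi} is printed as $\nu GS$ in~\cite{source}, although the proof there continues without the factor $S$. The product $GS$ is undefined unless $n_\phi=n_x$, and even then the factor must be removed. The scalar data $A=Y=0$, $B=G=C_q=\nu=1$, $\phi(q)=2q$, $\liphat=2$, $\alpha=1/2$, and $S=1/16$ satisfy the printed inequality, but give the closed loop $x_{t+1}=2x_t$.
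\end{remark}

\begin{remark}
Policy iteration also requires the initial policy to have finite cost $\sum_t\gamma^t\mathcal U(x_t,K_0x_t)$, where $0<\gamma\le1$. Suppose that the nonnegative stage cost $\mathcal U(x,K_0x)$ is finite along the trajectory and is $O(\|x\|^s)$ near the origin for some $s>0$, as every quadratic cost is. Then~\eqref{eq:decay} bounds the tail of the sum by a geometric series, and the cost is finite.
\end{remark}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, the choice $\liphat=\max_{j<k}\ell(q_j,q_k)+C_0\delta$ satisfies $\liphat\ge\lip$ with the probability stated there. Using it requires an upper bound on $C_0$, which depends on $\phi$, as it does in~\cite{source}. We make no claim that the kernel density estimator of~\cite{source} overestimates $\lip$; that paper supports this property by experiments.
\end{remark}

\section{Conclusions}\label{sec:conc}
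With its domain condition made explicit, the sampling bound of~\cite{source} follows from the mean value theorem and the probability of hitting both ends of a box. The same argument covers boundary maximizers and nonuniform densities, and gives a smaller exponent when $d\ge2$. Given an overestimate of the Lipschitz constant, exponential stability and the input constraints each follow from a single evaluation of the corresponding matrix inequality.

\begin{thebibliography}{9}
\bibitem{source}
A.~Chakrabarty, D.~K. Jha, G.~T. Buzzard, Y.~Wang, and K.~G. Vamvoudakis, ``Safe approximate dynamic programming via kernelized Lipschitz estimation,'' arXiv:1907.02151, July 2019. Journal version: \emph{IEEE Trans. Neural Netw. Learn. Syst.}, doi:10.1109/TNNLS.2020.2978805.

\bibitem{strongin}
R.~G. Strongin, ``On the convergence of an algorithm for finding a global extremum,'' \emph{Engineering Cybernetics}, vol.~11, pp.~549--555, 1973.

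\bibitem{wood}
G.~R. Wood and B.~P. Zhang, ``Estimation of the Lipschitz constant of a function,'' \emph{J. Global Optim.}, vol.~8, pp.~91--103, 1996.

\bibitem{malherbe}
C.~Malherbe and N.~Vayatis, ``Global optimization of Lipschitz functions,'' arXiv:1703.02628, 2017.

\bibitem{huang}
J.~W. Huang, S.~Roberts, and J.-P. Calliess, ``On the sample complexity of Lipschitz constant estimation,'' \emph{Trans. Mach. Learn. Res.}, 2023.

\bibitem{zabinsky}
Z.~B. Zabinsky and R.~L. Smith, ``Pure adaptive search in global optimization,'' \emph{Math. Program.}, vol.~53, pp.~323--338, 1992.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. Philadelphia, PA: SIAM, 1994.
\end{thebibliography}

\end{document}
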